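# Adding enlargements of monotone operators: a short proof of the Burachik–Svaiter theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burachik and Svaiter proved that, in a reflexive Banach space, the sum of closed enlargements of two maximal monotone operators is closed if one domain meets the interior of the other. They deduced that their bijection between closed enlargements and convex functions then respects addition. We prove closedness from one inequality, the uniform boundedness principle and weak compactness. Neither local boundedness, conjugate duality nor maximality is used, and it suffices that the difference of the domains generate the space as a convex cone. The identities relating the operations on enlargements and on functions hold in every Banach space, with no condition on the domains.

**Keywords:** Banach spaces, monotone operators, enlargements, transportation formula, uniform boundedness.

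**Mathematics Subject Classification:** 47H05, 46B10, 46N10.

## 1 Introduction and motivation

Let $X$ be a real Banach space and $T:X\rightrightarrows X^*$ a monotone operator with domain $D(T)$. To enlarge $T$ is to assign to each point $x$ and each tolerance $b\ge0$ a set $E(b,x)$ containing $T(x)$. The model is the approximate subdifferential of a proper lower semicontinuous (l.s.c.) convex function $f$,
$$\partial_bf(x)=\{v\in X^*: f(x)+f^*(v)\le b+\langle v,x\rangle\},$$
where $f^*$ is the convex conjugate. Svaiter [13] isolated three properties of this example and used them to define a family $\mathcal E(T)$ of enlargements. Its closed members form the subfamily $\mathcal E_c(T)$. He also introduced, for $a>0$, the operations
$$(a\odot E)(b,x):=aE(b/a,x),\qquad (E_1\oplus E_2)(b,x):=\bigcup_{\substack{b_1,b_2\ge0\\ b_1+b_2=b}}\big(E_1(b_1,x)+E_2(b_2,x)\big).\tag{1}$$

Burachik and Svaiter [5] found a bijection $E\mapsto\Lambda_E$ from $\mathcal E_c(T)$ onto a family $\mathcal H(T)$ of convex functions that goes back to Fitzpatrick [7]. The main result of their paper [6] concerns maximal monotone operators $T_1,T_2$ on a reflexive space such that
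$$\operatorname{int}D(T_1)\cap D(T_2)\ne\emptyset.\tag{2}$$
It says that $E_1\oplus E_2\in\mathcal E_c(T_1+T_2)$ whenever $E_i\in\mathcal E_c(T_i)$, and that $\Lambda$ carries $\odot$ to a rescaling and $\oplus$ to a partial inf-convolution [6, Corollary 5.4, Theorems 6.5 and 6.6]. It follows that $\mathcal E_c(T)$ and $\mathcal H(T)$ are convex for these operations when $X$ is reflexive and $D(T)$ has interior points.

We give a shorter proof of all these statements. It applies to monotone operators that need not be maximal, and it replaces (2) by the condition
$$\text{the convex cone generated by }D(T_1)-D(T_2)\text{ is }X.\tag{Q}$$
Under (2), the set $D(T_1)-D(T_2)$ is a neighborhood of $0$, so (Q) holds.

The substantial step is closedness, for which we know of two earlier routes. The proof in [6] splits each term of a convergent sequence into two summands, shows that the summands are bounded, and passes to a weak limit. The bound uses the description of the largest enlargement, the local boundedness theorem for monotone operators, and separate upper and lower estimates of a bilinear term.

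The second route is conjugate duality. One applies a formula of Simons–Zălinescu type [11] to the conjugates of the two functions and then uses the biconjugate theorem. See Voisei [15, proofs of Theorems 5.1 and 5.3], and Boţ and Csetnek [3] for the use of such formulas with enlargements. This route places the work in the Attouch–Brézis theorem [1] or a similar duality theorem. The proof in [1] itself requires a boundedness and compactness argument, followed by the Krein–Šmulian theorem.

We keep the plan of [6], but obtain the bound in one step. The midpoint case of the transportation formula gives an inequality for each summand, and the bilinear term cancels when the two are added. What remains is a pointwise bound on $D(T_1)-D(T_2)$, to which the uniform boundedness principle applies. This use of differences of domain points is the device of Attouch and Brézis [1], and we claim no novelty for it. Its closest relatives for monotone operators concern weak\* closedness at a fixed point $x$. Verona and Verona [14] treated $T_1(x)+T_2(x)$, while García, Lassonde and Revalski [8] and Boţ and Csetnek [4] treated sums of values of enlargements. Our point is that the device, applied directly to the axioms of $\mathcal E(T)$, gives closedness of the whole graph without any theory of monotone operators.

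In particular, we never need $T_1+T_2$ to be maximal. Under (2), maximality holds in reflexive spaces [12], but recent preprints give counterexamples in nonreflexive ones [16, 2].

Sections 2 and 3 set up the two families and the operations, with proofs. Section 4 proves closedness. Section 5 derives the isomorphism, the convexity of both families, and the application to approximate subdifferentials given in [6]. The main argument quotes only the uniform boundedness principle, the Banach–Alaoglu theorem, and Mazur's theorem that closed convex sets are weakly closed. Remark 4.4 and Example 5.4 are complements on which nothing else depends.

## 2 Basic definitions and the families $\mathcal E(T)$ and $\mathcal H(T)$

Throughout, $T,T_1,T_2:X\rightrightarrows X^*$ are monotone. Topological terms refer to the norm unless we say otherwise. For $E:\mathbb R_+\times X\rightrightarrows X^*$, put
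$$\Gamma(E):=\{(x,v,b)\in X\times X^*\times\mathbb R_+: v\in E(b,x)\},$$
and call $E$ *closed* when $\Gamma(E)$ is closed.

**Definition 2.1.** We write $E\in\mathcal E(T)$ when the following conditions hold.

- **(r1)** $T(x)\subset E(b,x)$ for all $b\ge0$ and $x\in X$.
- **(r2)** $E(b,x)\subset E(b',x)$ whenever $0\le b\le b'$.
- **(r3)** (Transportation formula.) If $(x_i,v_i,b_i)\in\Gamma(E)$ and $\alpha_i\ge0$ for $i=1,2$, with $\alpha_1+\alpha_2=1$, then $\Gamma(E)$ contains
$$\big(\alpha_1x_1+\alpha_2x_2,\ \alpha_1v_1+\alpha_2v_2,\ \alpha_1b_1+\alpha_2b_2+\alpha_1\alpha_2\langle v_1-v_2,x_1-x_2\rangle\big).$$
In particular, the last coordinate of this triple is nonnegative.

The set of closed members of $\mathcal E(T)$ is denoted by $\mathcal E_c(T)$.

**Definition 2.2.** The family $\mathcal H(T)$ consists of the l.s.c. convex functions $h:X\times X^*\to\mathbb R\cup\{+\infty\}$ that satisfy $h(x,v)\ge\langle v,x\rangle$ everywhere, with equality when $v\in T(x)$.

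The map $\psi(x,v,b):=(x,v,b+\langle v,x\rangle)$ is a homeomorphism of $X\times X^*\times\mathbb R$. Set
$$C(E):=\psi(\Gamma(E)),\qquad \Lambda_E(x,v):=\inf\{t:(x,v,t)\in C(E)\},$$
with $\inf\emptyset=+\infty$. Note that $\Lambda_E(x,v)\ge\langle v,x\rangle$. The next result comes from [13, 5]. We include its proof to keep the paper self-contained.

**Proposition 2.3.**

(a) *$E$ satisfies (r3) if and only if $C(E)$ is convex.*

(b) *The map $E\mapsto\Lambda_E$ is a bijection from $\mathcal E_c(T)$ onto $\mathcal H(T)$, and $C(E)=\operatorname{Epi}\Lambda_E$ for every $E\in\mathcal E_c(T)$.*

*Proof.* For $\alpha_1+\alpha_2=1$ we have
$$\alpha_1\langle v_1,x_1\rangle+\alpha_2\langle v_2,x_2\rangle=\langle\alpha_1v_1+\alpha_2v_2,\alpha_1x_1+\alpha_2x_2\rangle+\alpha_1\alpha_2\langle v_1-v_2,x_1-x_2\rangle.$$
Thus $\psi$ sends the triple in (r3) to $\alpha_1\psi(x_1,v_1,b_1)+\alpha_2\psi(x_2,v_2,b_2)$, which proves (a).

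The map $E\mapsto C(E)$ is a bijection from all multifunctions $\mathbb R_+\times X\rightrightarrows X^*$ onto all subsets of $\{(x,v,t):t\ge\langle v,x\rangle\}$. Now $E$ is closed and satisfies (r2) and (r3) exactly when $C(E)$ is closed, stable under increasing $t$, and convex. This means that $C(E)$ is the epigraph of an l.s.c. convex function, necessarily $\Lambda_E$. In that case (r1) says that $\Lambda_E(x,v)\le\langle v,x\rangle$ for $v\in T(x)$. This proves (b). $\square$

## 3 Operations with enlargements

For fixed $x$, the map $\psi$ is linear in $(v,b)$. Hence (1) gives
$$C(a\odot E)=\{(x,av,at):(x,v,t)\in C(E)\},\tag{3}$$
$$C(E_1\oplus E_2)=\{(x,v_1+v_2,t_1+t_2):(x,v_i,t_i)\in C(E_i),\ i=1,2\}.\tag{4}$$
From these formulas we recover the following facts of [13].

**Lemma 3.1.** *If $E\in\mathcal E_c(T)$ and $a>0$, then $a\odot E\in\mathcal E_c(aT)$. If $E_i\in\mathcal E(T_i)$ for $i=1,2$, then $E_1\oplus E_2\in\mathcal E(T_1+T_2)$.*

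*Proof.* Conditions (r1) and (r2) are immediate from (1). The set (3) is closed and convex, being the image of $C(E)$ under a linear homeomorphism. The set (4) is convex, being a linear image of the convex set $\{(x,v_1,t_1,v_2,t_2):(x,v_i,t_i)\in C(E_i),\ i=1,2\}$. Proposition 2.3(a) gives (r3) in both cases. $\square$

## 4 Closedness of the sum

A net $(x_k,v_k,b_k)$ *(s-w\*)-converges* to $(x,v,b)$ if $x_k\to x$ in norm, $v_k\to v$ weak\*, and $b_k\to b$. We call $E$ *(s-w\*)-closed* if $\Gamma(E)$ contains the limit of each of its bounded (s-w\*)-convergent nets.

**Theorem 4.1.** *Let $X$ be any Banach space, assume (Q), and let $E_i\in\mathcal E(T_i)$ for $i=1,2$. If $E_1$ and $E_2$ are (s-w\*)-closed, then so is $E_1\oplus E_2$.*

*Proof.* Let $(x_k,w_k,b_k)$ be a bounded net in $\Gamma(E_1\oplus E_2)$ with (s-w\*)-limit $(x,w,b)$. Choose $u_k\in X^*$ and $a_k\in[0,b_k]$ such that
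$$(x_k,u_k,a_k)\in\Gamma(E_1),\qquad(x_k,w_k-u_k,b_k-a_k)\in\Gamma(E_2).\tag{5}$$
Fix $y_i\in D(T_i)$ and $p_i\in T_i(y_i)$, so that $(y_i,p_i,0)\in\Gamma(E_i)$ by (r1). The nonnegativity in (r3), with $\alpha_1=\alpha_2=1/2$, gives
$$\langle u_k-p_1,y_1-x_k\rangle\le2a_k,\qquad\langle w_k-u_k-p_2,y_2-x_k\rangle\le2(b_k-a_k).$$
When we add these inequalities, the terms $\langle u_k,x_k\rangle$ cancel:
$$\langle u_k,y_1-y_2\rangle\le2b_k+\langle p_1,y_1-x_k\rangle+\langle p_2-w_k,y_2-x_k\rangle.\tag{6}$$
The right-hand side is bounded in $k$. So the convex cone $\{y:\sup_k\langle u_k,y\rangle<\infty\}$ contains $D(T_1)-D(T_2)$, and by (Q) it equals $X$. Using both $y$ and $-y$, we see that $(u_k)$ is pointwise bounded. By the uniform boundedness principle it is bounded in norm.

By the Banach–Alaoglu theorem, $u_k\to u$ weak\* and $a_k\to a$ along a subnet. Taking limits in (5) yields $(x,u,a)\in\Gamma(E_1)$ and $(x,w-u,b-a)\in\Gamma(E_2)$. Therefore $(x,w,b)\in\Gamma(E_1\oplus E_2)$. $\square$

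**Corollary 4.2.** *Let $X$ be reflexive and assume (Q). If $E_i\in\mathcal E_c(T_i)$ for $i=1,2$, then $E_1\oplus E_2\in\mathcal E_c(T_1+T_2)$.*

*Proof.* If a bounded net $(x_k,v_k,b_k)$ in $\Gamma(E_i)$ has (s-w\*)-limit $(x,v,b)$, then $\langle v_k,x_k\rangle\to\langle v,x\rangle$. By reflexivity, $\psi(x_k,v_k,b_k)\to\psi(x,v,b)$ weakly. The closed convex set $C(E_i)$ is weakly closed, so $(x,v,b)\in\Gamma(E_i)$. Thus $E_1$ and $E_2$ are (s-w\*)-closed, and by Theorem 4.1 so is $E_1\oplus E_2$. It is then closed, because norm convergent sequences are bounded. Lemma 3.1 completes the proof. $\square$

**Remark 4.3.** In [6], (s-w\*)-closedness is defined with sequences. Since weak\* convergent sequences are bounded, that notion lies between ours and closedness. The last proof shows that all three agree on $\mathcal E(T)$ when $X$ is reflexive, which is the setting of [6, Corollary 5.4]. More generally, the proof of Theorem 4.1 works verbatim with sequences whenever bounded sequences in $X^*$ have weak\* convergent subsequences. This is the compactness property used in the proof of [6, Lemma 5.2]. Without it the sequential statement can fail (Example 5.4).

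**Remark 4.4.** If $T_1$ and $T_2$ are maximal, then Theorem 4.1 and Corollary 4.2 remain true under a condition of Attouch–Brézis type: the convex cone $Y$ generated by $D(T_1)-D(T_2)$ is a closed subspace.

Indeed, both domains then lie in one coset $y_0+Y$, so maximality gives $T_i(y)+Y^\perp=T_i(y)$. For $n\in Y^\perp$, the closed convex set $C(E_i)$ therefore contains a line with direction $(0,n,\langle n,y_0\rangle)$, and so is invariant under translations in that direction. Thus $(x,v,b)\in\Gamma(E_i)$ implies $(x,v+sn,b+s\langle n,y_0-x\rangle)\in\Gamma(E_i)$ for all real $s$. The last coordinate stays nonnegative, which forces $\langle n,y_0-x\rangle=0$. Hence (5) is preserved when an element of $Y^\perp$ is added to $u_k$. By (6) and uniform boundedness on $Y$, the restrictions $u_k|_Y$ are bounded. Replace each $u_k$ by a norm-preserving Hahn–Banach extension of $u_k|_Y$ and conclude as before.

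## 5 Operations in $\mathcal H(T)$

Following [6], for $a>0$ and $h,h_1,h_2:X\times X^*\to\mathbb R\cup\{+\infty\}$ we put
$$(a*h)(x,v):=a\,h(x,v/a),\qquad(h_1\#h_2)(x,v):=\inf_{v_1+v_2=v}\big(h_1(x,v_1)+h_2(x,v_2)\big).$$
We call $h_1\#h_2$ *exact* if the infimum is attained wherever it is finite. The next theorem contains Theorems 6.5 and 6.6 of [6], where the second identity in (a) is proved under the assumption that $E_1\oplus E_2$ is closed.

**Theorem 5.1.** *Let $a>0$.*

(a) *For arbitrary $E,E_1,E_2:\mathbb R_+\times X\rightrightarrows X^*$,*
$$\Lambda_{a\odot E}=a*\Lambda_E,\qquad\Lambda_{E_1\oplus E_2}=\Lambda_{E_1}\#\Lambda_{E_2}.$$

(b) *If $h\in\mathcal H(T)$, then $a*h\in\mathcal H(aT)$.*

(c) *Let $h_i\in\mathcal H(T_i)$, and write $h_i=\Lambda_{E_i}$ with $E_i\in\mathcal E_c(T_i)$. If $E_1\oplus E_2$ is closed, then $h_1\#h_2$ belongs to $\mathcal H(T_1+T_2)$ and is exact. This is always the case when $X$ is reflexive and (Q) holds.*

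*Proof.* For (a), fix the first two coordinates in (3) and (4) and take the infimum of the third. Part (b) and the membership in (c) follow from (a), Lemma 3.1 and Proposition 2.3(b).

If $t=(h_1\#h_2)(x,v)$ is finite, then $(x,v,t)\in\operatorname{Epi}\Lambda_{E_1\oplus E_2}=C(E_1\oplus E_2)$. By (4), there are $v_1,v_2$ with $v_1+v_2=v$ and $h_1(x,v_1)+h_2(x,v_2)\le t$, which is exactness. The last assertion is Corollary 4.2. $\square$

The convexity of the two families [6, Corollaries 5.5 and 6.7] now follows.

**Corollary 5.2.** *Let $X$ be reflexive, and suppose that the affine hull of $D(T)$ is $X$, as happens when $\operatorname{int}D(T)\neq\emptyset$. For $E,E'\in\mathcal E_c(T)$, $h,h'\in\mathcal H(T)$ and $a,a'>0$,*
$$(a\odot E)\oplus(a'\odot E')\in\mathcal E_c((a+a')T),\qquad(a*h)\#(a'*h')\in\mathcal H((a+a')T).$$

*Proof.* The set $D(T)-D(T)$ is symmetric and spans $X$, so $aT$ and $a'T$ satisfy (Q). Lemma 3.1, Corollary 4.2 and Theorem 5.1 give both memberships with $aT+a'T$ in place of $(a+a')T$. This suffices, because $(a+a')T(x)\subset aT(x)+a'T(x)$. $\square$

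Formula (4) alone gives the application to convex analysis in [6, Theorem 6.9].

**Theorem 5.3.** *Let $f_1,f_2$ be proper l.s.c. convex functions on a Banach space $X$, with $f:=f_1+f_2$ proper. The following are equivalent:*

(i) *for all $x\in\operatorname{dom}f$ and $b\ge0$,*
$$\partial_bf(x)=\bigcup_{\substack{b_1,b_2\ge0\\ b_1+b_2=b}}\big(\partial_{b_1}f_1(x)+\partial_{b_2}f_2(x)\big);$$

(ii) *for all $v\in X^*$, $\ f^*(v)=\min_{v_1+v_2=v}\big(f_1^*(v_1)+f_2^*(v_2)\big)$.*

*Proof.* Write $E_f(b,x):=\partial_bf(x)$. By the Fenchel–Young inequality,
$$C(E_f)=\{(x,v,t):f(x)+f^*(v)\le t\},$$
and likewise for $f_1$ and $f_2$. Statement (i) says that $C(E_f)$ and $C(E_{f_1}\oplus E_{f_2})$ have the same section at each $x\in\operatorname{dom}f$. Use (4) and put $s=t-f(x)$. Equality of the sections at any such $x$ means that, for all $(v,s)\in X^*\times\mathbb R$,
$$f^*(v)\le s\iff f_1^*(v_1)+f_2^*(v_2)\le s\ \text{ for some }v_1,v_2\text{ with }v_1+v_2=v.$$
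This is (ii). $\square$

Our final example shows that Corollary 4.2 fails in every nonreflexive space, and that Theorem 4.1 cannot in general be stated with sequences.

**Example 5.4.** Let $X$ be nonreflexive. James's theorem [10] says that every nonreflexive Banach space carries a continuous linear functional that does not attain its norm. Applied to $X^*$, it gives $\xi\in X^{**}$ with $\|\xi\|=1$ and $\xi(v)<\|v\|$ for all $v\ne0$.

Let $J=\partial(\tfrac12\|\cdot\|^2)$ be the duality map. It is maximal monotone with domain $X$, and $\langle v,x\rangle=\|x\|^2=\|v\|^2$ for $v\in J(x)$. The functions
$$g(x,v):=\tfrac12\|x\|^2+\tfrac12\|v\|^2,\qquad h_1(x,v):=\max\{g(x,v),\ \xi(v)-\tfrac14\}$$
belong to $\mathcal H(J)$, the second because $\xi(v)-\frac14\le\|v\|^2$.

Choose $w\in X^*$ with $\|w\|=1$ and $\xi(w)>3/4$. By continuity there is $\delta>0$ such that $h_1(0,w-v)=\xi(w-v)-\frac14$ for $\|v\|\le\delta$. Let $h_2:=\delta*g\in\mathcal H(\delta J)$. For every $v\in X^*$,
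$$h_1(0,w-v)+h_2(0,v)\ \ge\ \xi(w)-\frac14-\xi(v)+\frac{\|v\|^2}{2\delta}\ >\ \xi(w)-\frac14-\frac\delta2.$$
The left-hand side tends to the right-hand side when $\|v\|=\delta$ and $\xi(v)\to\delta$. So $h_1\#h_2$ is not exact. By Theorem 5.1(c), the corresponding closed enlargements $E_1,E_2$ have a sum that is not closed, although (2) holds.

For $X=\ell^\infty$, every weak\* convergent sequence in $X^*$ converges weakly [9]. The argument of Corollary 4.2 then shows that $E_1$ and $E_2$ are sequentially (s-w\*)-closed, while their sum is not even closed.

## References

[1] H. Attouch and H. Brézis, Duality for the sum of convex functions in general Banach spaces, in *Aspects of Mathematics and its Applications*, North-Holland, 1986, 125–133.

[2] R. I. Boţ, Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator, arXiv:2609.13906, 2026.

[3] R. I. Boţ and E. R. Csetnek, An application of the bivariate inf-convolution formula to enlargements of monotone operators, *Set-Valued Anal.* 16 (2008), 983–997.

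[4] R. I. Boţ and E. R. Csetnek, On two properties of enlargements of maximal monotone operators, *J. Convex Anal.* 16 (2009), 713–725.

[5] R. S. Burachik and B. F. Svaiter, Maximal monotone operators, convex functions and a special family of enlargements, *Set-Valued Anal.* 10 (2002), 297–316.

[6] R. S. Burachik and B. F. Svaiter, Operating enlargements of monotone operators: new connections with convex functions, version of May 8, 2006.

[7] S. Fitzpatrick, Representing monotone operators by convex functions, *Proc. Centre Math. Anal. Austral. Nat. Univ.* 20 (1988), 59–65.

[8] Y. García, M. Lassonde and J. P. Revalski, Extended sums and extended compositions of monotone operators, *J. Convex Anal.* 13 (2006), 721–738.

[9] A. Grothendieck, Sur les applications linéaires faiblement compactes d'espaces du type $C(K)$, *Canad. J. Math.* 5 (1953), 129–173.

[10] R. C. James, Characterizations of reflexivity, *Studia Math.* 23 (1964), 205–216.

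[11] S. Simons and C. Zălinescu, Fenchel duality, Fitzpatrick functions and maximal monotonicity, *J. Nonlinear Convex Anal.* 6 (2005), 1–22.

[12] R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.* 149 (1970), 75–88.

[13] B. F. Svaiter, A family of enlargements of maximal monotone operators, *Set-Valued Anal.* 8 (2000), 311–328.

[14] A. Verona and M. E. Verona, Regular maximal monotone operators and the sum theorem, *J. Convex Anal.* 7 (2000), 115–128.

[15] M. D. Voisei, The sum and chain rules for maximal monotone operators, arXiv:math/0609296, 2006.

[16] W. Yang, Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487, 2026.
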